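# SIEVE: THE PRICE OF UNKNOWN VARIANCE BURSTS UNDER SYMMETRIC LOG-CONCAVE GRADIENT NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive optimizers respond to a variance burst by estimating the noise level from past gradients. We ask how much any optimizer can extract from $n$ gradients whose noise levels are hidden and may change arbitrarily at every step. We assume that true gradients are bounded by $G$ and that the noise is conditionally symmetric and log-concave, and we round levels below $G$ up to $G$. Up to logarithmic factors, the answer is one explicit function $\mathcal I$ of the multiset of levels. For convex problems of diameter $D$, a single optimizer reaches error $\tilde O(D/\sqrt{\mathcal I})$ in every dimension, even if the noise adapts to its iterates. For every multiset, this is optimal in the worst case over objectives and orderings, even among optimizers that are told the multiset. In particular, about $n^{1/4}$ low-noise steps are necessary and sufficient when the other steps are arbitrary. For $L$-smooth nonconvex objectives with drift budget $\Delta$, we introduce Sieve, which keeps one scalar accumulator per gradient scale. For every distribution of i.i.d. levels with $1/\mathcal I\le L\Delta\le G^4\mathcal I$, it attains the minimax gradient norm $(L\Delta/\mathcal I)^{1/4}$ up to logarithmic factors. By contrast, Adam, RMSprop and Ano with fixed hyperparameters can fail on a linear function when half of the gradients are exact.

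## 1 INTRODUCTION

The Ano paper (Anonymous, 2027) studies optimizers that follow a moving objective through bursts of gradient noise. It argues that the size of a step should be designed separately from its direction, and that the second-moment estimate should shed a burst quickly. Both proposals are partial answers to one question: how much progress is available in a gradient stream whose noise level keeps changing?

The closest optimization theory is due to Zhang et al. (2020). Given the levels, their step sizes achieve a rate governed by the harmonic mean of the levels. Without the levels, they approach this rate when the levels have bounded total variation and a limited range. They ask what happens when the variation is large, and when the noise depends on the iterates.

We answer these questions for bounded gradients and symmetric log-concave noise in the high-noise regime. We place no restriction on how the levels vary. The past then says nothing about the next level, so fast recovery cannot be the remedy. We separate gradients by scale instead. A *gate* of width $r$ passes gradients of norm up to about $r$ and suppresses much larger ones. A large burst barely touches the accumulator of a narrow gate, and no gate has negative expected progress. All widths can therefore run at once.

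**Contributions.** Under the assumptions above:

- **We determine the complexity of stochastic convex optimization for every multiset of noise levels**, up to logarithmic factors (Theorems 2.4 and 4.1). The upper bound is dimension-free and allows the level and shape of the noise to be chosen adaptively.
- **We introduce Sieve, which tracks smooth drifting objectives without knowing the levels.** For i.i.d. levels and $1/\mathcal I\le L\Delta\le G^4\mathcal I$, it is minimax optimal up to logarithmic factors (Theorems 2.6 and 3.2).
- **We show that the power mean of order $-3/2$ replaces the harmonic mean** in the convex rate, and that no lower order is possible (Corollary 4.3).

## 2 Where Variance Bursts Cost Progress

**Notation.** $|\cdot|$ is the Euclidean norm, $n\ge2$ is the number of gradient queries, and $c,C>0$ are absolute constants that may change between lines. A law is *log-concave* if it has a log-concave density on the affine hull of its support. Point masses are included.

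**Assumption 2.1** (Burst model)**.** In round $k$ the optimizer chooses $x_k\in\mathbb R^d$. The environment, which sees the past and $x_k$, chooses a log-concave law symmetric about $0$ and draws $\xi_k$ from it. The optimizer observes only $g_k=h_k+\xi_k$, where $h_k$ is the true gradient or subgradient and $|h_k|\le G$.

We write $\mathbb E_k$ for the expectation given everything that precedes the draw of $\xi_k$, including its law. The *level* of round $k$ is
$$s_k:=\max\{G,\ (\mathbb E_k|\xi_k|^2)^{1/2}\}.$$
The round is *calm* if $s_k=G$. The *profile* is the multiset of levels. Since the environment may randomize, the model includes Gaussian scale mixtures such as Student and Cauchy noise.

**Definition 2.2** (Usable information)**.** For $r\ge G$, let
$$N(r):=\sum_{k=1}^n\mathbf 1\{s_k\le r\},\qquad B(r):=\sum_{k=1}^n\min\{1,r/s_k\},\qquad \mathcal I:=\max_{r\ge G}\frac{N(r)^2}{r^2B(r)}.$$
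We say that levels are *i.i.d.* if each $s_k$ is drawn from one fixed law, independently of $x_k$ and of all earlier rounds. In statements about i.i.d. levels, $N$ and $B$ denote the expectations of these sums.

Here $N(r)$ counts the rounds that carry signal at scale $r$. The count $B(r)\ge N(r)$ also includes bursts that happen to land at that scale. With $G=1$, $m$ calm rounds and all other rounds at level $s>1$,
$$\mathcal I=\max\Big\{\frac{m^2}{m+(n-m)/s},\ \frac n{s^2}\Big\}.\tag{1}$$
This is not monotone in $s$. Small bursts are informative and huge bursts are easy to discard. The hard case is $s\approx(n/m)^{2/3}$.

### 2.1 Faster Recovery Is Not Enough

Ano updates $m_k=\beta_1m_{k-1}+(1-\beta_1)g_k$ and
$$v_k=\beta_2v_{k-1}-(1-\beta_2)\operatorname{sign}(v_{k-1}-g_k^2)\,g_k^2,$$
starting from zero. It steps along $-|g_k|\operatorname{sign}(m_k)/(\sqrt{\hat v_k}+\varepsilon)$, where $\hat v_k$ is the bias-corrected $v_k$.

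**Proposition 2.3** (Alternating bursts)**.** *Let $f_\pm(x)=\pm Gx$ on $[-D/2,D/2]$. Let the noise be $\mathcal N(0,s^2)$ in odd rounds and zero in even rounds. Run projected Adam, RMSprop or Ano with $\beta_1\in[0,1)$, $\beta_2\in(1/2,1)$, $\varepsilon\ge 0$ and step sizes, all independent of $s$. Output any fixed convex combination of the iterates. Then, for every $n$, the larger of the two expected errors has limit inferior at least $GD/2$ as $s\to\infty$.*

This stream has $\mathcal I\ge n/(9G^2)$, so Theorem 4.1 gives error $\tilde O(GD/\sqrt n)$ on it for every $s$.

### 2.2 What No Optimizer Can Do

**Theorem 2.4** (Convex lower bound)**.** *Fix any profile in $[G,\infty)^n$ and any randomized optimizer, which may depend on the profile. Present the levels in uniformly random order, with Gaussian noise. There is a $G$-Lipschitz linear function $f$ on $[-D/2,D/2]$ such that, with probability at least $1/4$,*
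$$f(\hat x)-\min f\ \ge\ cD\min\Big\{G,\ \frac1{\sqrt{\mathcal I}\,\log(2n)}\Big\}.$$

For moving objectives we use a variation budget in the style of Besbes et al. (2015).

**Assumption 2.5** (Drift)**.** The functions $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ are fixed in advance and $L$-smooth, with gradients bounded by $G$. We have $h_k=\nabla f_k(x_k)$ and
$$f_1(x_1)-\inf f_n+\sum_{k<n}\sup_x\big(f_{k+1}(x)-f_k(x)\big)\le\Delta .$$

**Theorem 2.6** (Tracking lower bound)**.** *Let the noise be Gaussian with i.i.d. levels from any law on $[G,\infty)$, and suppose $1/\mathcal I\le L\Delta\le G^4\mathcal I$. For every randomized optimizer, which may depend on that law, there are functions on $\mathbb R$ satisfying Assumption 2.5 with*
$$\frac1n\sum_{k=1}^n\mathbb E|\nabla f_k(x_k)|\ \ge\ \frac{c}{\sqrt{\log(2n)}}\Big(\frac{L\Delta}{\mathcal I}\Big)^{1/4}.$$

## 3 Sieve: One Accumulator per Scale

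Define the gate of width $r$ and the set of widths by
$$\psi_r(y):=y\exp\Big(-\frac{|y|^2}{32r^2}\Big),\qquad \mathcal R:=\{2^jG:\ 0\le j\le\lceil\tfrac12\log_2n\rceil\},\qquad R:=|\mathcal R|.$$

**Algorithm 1** Sieve

**Require:** $n$, $G$, step size $\gamma$, initial point $x_1$

1. Set $A_{0,r}\leftarrow6r^2$ for each $r\in\mathcal R$.
2. For $k=1,\dots,n$, observe $g_k$ and update
$$x_{k+1}\leftarrow x_k-\gamma\sum_{r\in\mathcal R}\frac{\psi_r(g_k)}{\sqrt{A_{k-1,r}}},\qquad A_{k,r}\leftarrow A_{k-1,r}+|\psi_r(g_k)|^2 .$$

**State and cost.** Each $\psi_r(g_k)$ is a scalar multiple of $g_k$. Sieve stores $O(\log n)$ scalars besides the iterate and takes $O(d+\log n)$ operations per round.

### 3.1 No Gate Loses Progress

Let $w_r(y):=\exp(-|y|^2/(64r^2))$, a soft indicator that $y$ lies at scale $r$ or below.

**Lemma 3.1** (Gate)**.** *Let $\xi$ be symmetric and log-concave with $\mathbb E|\xi|^2=\sigma^2$, and let $e\in\mathbb R^d$. Then:*

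*(a) $\mathbb E\psi_r(\xi)=0$ and $\langle e,\mathbb E\psi_r(e+\xi)\rangle\ge0$.*

*(b) If $\sigma\le r$ and $|e|\le2r$, then $\langle e,\mathbb E\psi_r(e+\xi)\rangle\ge|e|^2/2$.*

*(c) $\mathbb E\,w_r(e+\xi)\le C\min\{1,r/\sigma\}$. Also, $|\psi_r|^2\le\min\{6r^2,\,32r^2w_r\}$ pointwise.*

Over $n$ rounds, gate $r$ thus has total gain at least $N(r)/2$ and total squared size $O(r^2B(r))$. The best squared signal-to-noise ratio among the gates is at least of order $\mathcal I$.

### 3.2 Adding the Gates

Sieve never identifies the best width. Each accumulator limits how much noise its gate contributes, and part (a) lets the analysis discard every gate but the best.

**Theorem 3.2** (Tracking)**.** *Under Assumptions 2.1 and 2.5, run Sieve with $\gamma=\sqrt{\Delta/(LR^2\log(1+n))}$. Suppose $G^2\mathcal I\ge1$. Then*
$$\mathbb E\Big(\frac1{|\mathcal K|}\sum_{k\in\mathcal K}|\nabla f_k(x_k)|^2\Big)^{1/2}\le C\log^{3/4}(2n)\Big(\frac{L\Delta}{\mathcal I}\Big)^{1/4}$$
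*in each of the following cases:*

*(a) The levels are i.i.d., and $\mathcal K=\{1,\dots,n\}$.*

*(b) The profile is fixed, its order is chosen adaptively, and $\mathcal K=\{k:s_k\le r^*\}$ for a maximizer $r^*$ in Definition 2.2.*

*In both cases the shape of the noise may be chosen adaptively.*

Case (a) matches Theorem 2.6 up to a factor $O(\log^{5/4}(2n))$.

## 4 Convex Guarantee

Nonsmooth convex problems raise two further obstacles. First, under anisotropic noise the mean of a gated gradient is not parallel to the true gradient, and the subgradient inequality cannot absorb this bias. Second, batches of fixed length fail, because all calm rounds may fall into a few batches. We let the data decide when each batch ends, and we remove the bias by randomizing the accuracy requested.

Divide all gradients by $G$, so that $G=1$. Fix $\delta\in(0,1)$ and let $\ell:=\log(5n^3/\delta)$. For an interval $I$ of rounds, define the observable quantities
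$$V_{I,r}:=\sum_{k\in I}w_r(g_k),\qquad \tau_{I,r}:=40r\sqrt{\ell(V_{I,r}+\ell)},$$
$$K_I:=\Big\{b\in\mathbb R^d:\ |b|\le1,\ \ \Big|\sum_{k\in I}\psi_r(g_k-b)\Big|\le\tau_{I,r}\ \text{ for all }r\in\mathcal R\Big\}.$$

The routine $\mathrm{Locate}(y,\epsilon)$ queries $y$ repeatedly. After each query it forms $K_I$, where $I$ is the set of rounds used by the current call. It stops once $\operatorname{diam}K_I\le\epsilon$ and returns a point of $K_I$. If $K_I$ is empty, it stops and returns $0$.

**Algorithm 2** Self-Timed Sieve

**Require:** $n$, $G$, $\delta$, a domain $\mathcal X$ of diameter at most $D$, a point $y_1\in\mathcal X$

Run epochs $J=1,2,\dots$ until $n$ queries are spent. Epoch $J$ starts from $y_1$ and sets $T=2^J$. For $i=1,\dots,T$:

1. Set $b_0\leftarrow0$. For $j=1,\dots,J$, set $b_j\leftarrow\mathrm{Locate}(y_i,2^{-j/2})$. After each call with $j<J$, toss a fresh fair coin and leave this loop on heads. Let $j_i$ be the last index reached.
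2. Set $\hat g_i\leftarrow\sum_{j=1}^{j_i}2^{j-1}(b_j-b_{j-1})$.
3. Set $y_{i+1}\leftarrow\Pi_{\mathcal X}(y_i-D\hat g_i/\sqrt T)$.

Return the average $\hat x$ of $y_1,\dots,y_T$ from the last completed epoch, or $y_1$ if there is none.

**Theorem 4.1** (Convex upper bound)**.** *Let $f$ be convex on a compact convex set $\mathcal X\subset\mathbb R^d$ of diameter at most $D$. Suppose Assumption 2.1 holds with $h_k=h(x_k)$ for a fixed measurable subgradient selection $h$. With probability at least $1-\delta$, Algorithm 2 satisfies*
$$f(\hat x)-\min_{\mathcal X}f\ \le\ \frac{CD\log^2(2n/\delta)}{\sqrt{\mathcal I}},$$
*where $\mathcal I$ is computed from the realized profile.*

Since the error never exceeds $GD$, Theorems 2.4 and 4.1 match up to $O(\log^3(2n))$ for every profile and fixed $\delta$. Adaptive ordering, adaptive noise shapes and high dimension together cost at most this factor over a one-dimensional Gaussian problem in random order.

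The set $K_I$ need not be convex. For Gaussian noise its diameter does not have to be computed.

**Proposition 4.2** (Eigenvalue test)**.** *Suppose every law chosen by the environment is Gaussian. Change $\mathrm{Locate}$ so that it stops when, for some $r\in\mathcal R$,*
$$\lambda_{\min}\Big(\sum_{k\in I}\nabla\psi_r(g_k)\Big)\ge5\tau_{I,r}/\epsilon,$$
*and returns a minimizer over $|b|\le1$ of $-16r^2\sum_{k\in I}\exp(-|g_k-b|^2/(32r^2))$. Then Theorem 4.1 still holds, and on its success event each of these minimization problems is strongly convex.*

Write $M_p:=(\frac1n\sum_ks_k^p)^{1/p}$ for the power means of the levels.

**Corollary 4.3** (The $-3/2$ law)**.** *In the setting of Theorem 4.1, with probability at least $1-\delta$,*
$$f(\hat x)-\min f\le C\log^3(2n/\delta)\,\frac{DM_{-3/2}}{\sqrt n}.$$
*If at least $m$ rounds are calm, the right side is at most $C\log^3(2n/\delta)\,GD\,n^{1/6}m^{-2/3}$.*

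*Conversely, for each $1\le m\le n$ there is a profile with at least $m$ calm rounds on which every optimizer has worst-case error at least $cGD\min\{1,\,n^{1/6}m^{-2/3}/\log(2n)\}$ with probability at least $1/4$. For $p<-3/2$, no optimizer satisfies the first bound with $M_p$ in place of $M_{-3/2}$, even with an extra factor $n^{o(1)}$.*

## 5 Ablation

We remove one ingredient at a time. Each example uses $f_\pm(x)=\pm Gx$ on $[-D/2,D/2]$.

**Symmetry cannot simply be dropped.** This example adapts the rare-spike noise of Anonymous (2027, Appendix C.5). Make each round noiseless with probability $1/2$. Otherwise, under $f_+$, let the noise be $-2G$ with probability $1-\kappa$ and $2G(1-\kappa)/\kappa$ with probability $\kappa$. Mirror this under $f_-$. The noise is centered, yet the two gradient streams are within total variation $n\kappa$. As $\kappa\to0$, no optimizer can tell them apart.

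**Symmetry alone does not reach $n^{1/4}$.** For $\alpha\in(0,1)$, the density of $\mathcal N(0,G^2/\alpha^2)$ is at least $\alpha$ times that of $\mathcal N(0,G^2)$. Hence $\mathcal N(0,G^2/\alpha^2)$ is a mixture of calm noise, with weight $\alpha$, and a symmetric law. With $\alpha=1/(2\sqrt n)$, about $\sqrt n/2$ rounds are calm. The two streams are still within total variation $1/2$, by (7) below.

**Large gradients must get smaller steps.** Let $\psi$ be odd and nondecreasing, with $\psi(G)>0$ and finite Gaussian second moments. This covers clipping, signs and the identity. Take $m<n$ exact rounds and let the others have noise $\mathcal N(0,s^2)$. Let $\mu_s$ and $\nu_s$ be the mean and variance of $\psi(g_k)$ in a noisy round under $f_+$.

Cauchy–Schwarz against the centered Gaussian gives $\mu_s^2\le\nu_s(e^{G^2/s^2}-1)$. Monotonicity gives $\mu_s^2+\nu_s\ge(1-o(1))\psi(G)^2$ as $s\to\infty$. So the mean of $\sum_k\psi(g_k)$, divided by its standard deviation, is at most $m/\sqrt{n-m}+o(1)$. Such a sum needs order $\sqrt n$ calm rounds to reveal the sign of the gradient.

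## 6 Related Work

**Optimization under changing noise.** Zhang et al. (2020) obtain the rate $DM_{-1}/\sqrt n$ from known levels when the noise is at least as large as the gradient. They need no symmetry, but their adaptive method requires the levels to be regular in time. We trade that regularity for a shape assumption, and $M_{-3/2}\le M_{-1}$ always holds.

Nonlinear gradient maps go back to Polyak & Tsypkin (1979). Jakovetić et al. (2022) and Armacki et al. (2025) analyze maps such as signs and clipping under symmetric heavy-tailed noise.

**Heteroskedastic mean estimation.** Estimating one mean from samples with unknown variances was studied by Chierichetti et al. (2014). Liang & Yuan (2020) proved lower bounds when $m$ samples have small variance, and Compton & Valiant (2024) matched them up to logarithms. The rate $n^{1/6}m^{-2/3}$ and the threshold $n^{1/4}$ for that problem are due to these two works. The ratio in Definition 2.2 is a form of the signal-to-noise ratio in Compton and Valiant's balance test. Our sets $K_I$ follow their idea of intersecting tests across widths.

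Han et al. (2026) attain the Hellinger modulus of the pooled scalar mixture, which is optimal for i.i.d. levels. Diakonikolas et al. (2025) treat independent Gaussian vectors. All of these works estimate one fixed vector from independent samples. In optimization the gradient changes with the query, and informative rounds must be used when they arrive.

**Borrowed tools.** The gate is the redescending influence function of Dennis & Welsch (1978). Each accumulator is a delayed AdaGrad-Norm step (Li & Orabona, 2019; Ward et al., 2019). Adding learners instead of selecting one appears in Cutkosky (2019). The randomized telescoping sum is multilevel debiasing (Rhee & Glynn, 2015), used for optimization by Asi et al. (2021).

**Positioning.** Table 1 compares convex guarantees when $m$ rounds are calm and the rest are arbitrary.

| Method | Told the levels | Error divided by $GD$ |
|---|---|---|
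| Adam, RMSprop, Ano (Proposition 2.3) | no | $\Omega(1)$, even at $m=n/2$ |
| Idealized steps (Zhang et al., 2020) | yes | $O(\sqrt n/m)$ |
| SGD on the calm rounds only | yes | $O(1/\sqrt m)$ |
| Self-Timed Sieve | no | $\tilde O(n^{1/6}/m^{2/3})$ |
| Any optimizer, for $m\ge n^{1/4}$ | no | $\tilde\Omega(n^{1/6}/m^{2/3})$ |

Table 1: Worst-case rates under Assumption 2.1.

## 7 Limitations

**The results concern high noise.** The algorithms use the bound $G$, and noise below $G$ earns no credit. The lower bounds use one-dimensional noise, so particular noise shapes may allow faster rates. Logarithmic gaps remain.

**Tracking optimality has a narrower scope.** It is proved for i.i.d. levels in the stated range of $\Delta$, and Sieve's step size uses $\Delta/L$. The lower bound needs drift, so we do not claim optimality for a fixed nonconvex objective.

**The convex result bounds queries.** Algorithm 2 stores its current batch. We give a tractable stopping rule only for conditionally Gaussian noise. We report no experiments.

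## 8 Conclusion

For bounded gradients and symmetric log-concave noise, the usable information $\mathcal I$ determines what variance bursts cost, up to logarithmic factors. This holds for convex optimization under every profile, and for smooth tracking under i.i.d. levels in the range above. Attaining it requires no estimate of the current noise level. It is enough to keep gradient scales apart and to use all of them together.

## A Appendix Roadmap

Appendix B proves Lemma 3.1, Theorem 3.2 and Proposition 2.3. Appendix C proves the convex guarantees. Appendix D proves the lower bounds and Corollary 4.3. Throughout, we rescale so that $G=1$, and we write $\lambda:=1/(32r^2)$.

We use three published results.

- **Prékopa (1973).** Marginals of log-concave functions are log-concave.
- **Carbery & Wright (2001, Theorem 8).** If $\xi$ is log-concave and $p$ is a real polynomial of degree at most two with $\mathbb E|p(\xi)|>0$, then $\mathbb P(|p(\xi)|\le a)\le C\sqrt{a/\mathbb E|p(\xi)|}$ for all $a>0$.
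- **Pinelis (1994, Theorem 3.4).** Suppose a martingale starts at $0$ in a separable Hilbert space, its increments have norm at most $a$, and their conditional second moments sum to at most $\nu$. Then its norm ever reaches $u$ with probability at most $2\exp(-u^2/(2\nu+2au/3))$.

**Rounding the width.** Suppose $\mathcal I\ge1$, and let $r^*$ be a maximizer in Definition 2.2. Since $(r^*)^2\mathcal I=N(r^*)^2/B(r^*)\le N(r^*)\le n$, we have $r^*\le\sqrt n$ and $B(r^*)\ge1$. So there is $\bar r\in\mathcal R$ with
$$r^*\le\bar r<2r^*,\qquad N(\bar r)\ge N(r^*),\qquad 1\le B(\bar r)\le2B(r^*).\tag{2}$$

## B Mechanistic Proofs

### B.1 Proof of Lemma 3.1

(a) The first claim holds because $\psi_r$ is odd. The function $\theta\mapsto\mathbb E\exp(-\lambda|\theta e+\xi|^2)$ is even by symmetry and log-concave by Prékopa's theorem. It is therefore nonincreasing on $[0,\infty)$. Its derivative at $\theta=1$ is $-2\lambda\langle e,\mathbb E\psi_r(e+\xi)\rangle$, which gives the second claim.

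(b) The Jacobian satisfies
$$\nabla\psi_r(y)=e^{-\lambda|y|^2}(\mathrm{Id}-2\lambda yy^\top)\succeq(1-3\lambda|y|^2)\,\mathrm{Id}.$$
Integrating along $\theta e+\xi$ for $\theta\in[0,1]$ and using $\mathbb E\psi_r(\xi)=0$,
$$\langle e,\mathbb E\psi_r(e+\xi)\rangle\ge|e|^2\big(1-3\lambda(\sigma^2+|e|^2)\big)\ge|e|^2(1-15/32).$$

(c) The case $\sigma=0$ is trivial. Otherwise, Carbery–Wright with $p(\xi)=|e+\xi|^2$ gives $\mathbb P(|e+\xi|\le\rho)\le C\rho/\sigma$. Hence
$$\mathbb E\,w_r(e+\xi)=\int_0^\infty\mathbb P(|e+\xi|\le\rho)\,\lambda\rho\,e^{-\lambda\rho^2/2}\,d\rho\le Cr/\sigma .$$
Also $w_r\le1$. The pointwise bounds follow from $ue^{-2u}\le\min\{1/(2e),e^{-u/2}\}$ with $u=\lambda|y|^2$. □

### B.2 Proof of Theorem 3.2

Put $z_{k,r}:=|\psi_r(g_k)|^2/A_{k-1,r}$. By Lemma 3.1(c), $z_{k,r}\le1$ and $A_{n,r}\le(1+n)A_{0,r}$. Therefore
$$\sum_kz_{k,r}\le2\sum_k\log(1+z_{k,r})=2\log\frac{A_{n,r}}{A_{0,r}}\le2\log(1+n).$$
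Cauchy–Schwarz over the widths gives, on every sample path,
$$\frac L2\sum_k|x_{k+1}-x_k|^2\le L\gamma^2R^2\log(1+n)=\Delta .$$

Assumption 2.5 gives $\sum_k(f_k(x_k)-f_k(x_{k+1}))\le\Delta$. Sum the smoothness inequalities and take expectations. Since $A_{k-1,r}$ is known before round $k$,
$$\gamma\,\mathbb E\sum_k\sum_{r\in\mathcal R}\frac{\langle h_k,\mathbb E_k\psi_r(g_k)\rangle}{\sqrt{A_{k-1,r}}}\le2\Delta .$$
Every term is nonnegative by Lemma 3.1(a). Keep only the width $\bar r$ from (2), and only the rounds with $s_k\le r^*$. Lemma 3.1(b) then yields
$$\mathbb E\sum_k\frac{\mathbf 1\{s_k\le r^*\}\,|h_k|^2}{\sqrt{A_{k-1,\bar r}}}\le\frac{4\Delta}\gamma .$$

In case (a), independence lets us replace the indicator by its mean $N(r^*)/n$. In case (b), $|\mathcal K|=N(r^*)$. Let $Y:=|\mathcal K|^{-1}\sum_{k\in\mathcal K}|h_k|^2$. Since the accumulators are nondecreasing, both cases give
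$$\mathbb E\big[Y/\sqrt{A_{n,\bar r}}\big]\le\frac{4\Delta}{\gamma N(r^*)} .$$

Lemma 3.1(c) and (2) give $\mathbb EA_{n,\bar r}\le C(r^*)^2B(r^*)$. By Cauchy–Schwarz and Jensen's inequality,
$$(\mathbb E\sqrt Y)^2\le\mathbb E\big[Y/\sqrt{A_{n,\bar r}}\big]\ \mathbb E\sqrt{A_{n,\bar r}}\le\frac{C\Delta}{\gamma\sqrt{\mathcal I}}\le C\log^{3/2}(2n)\sqrt{L\Delta/\mathcal I}.\qquad\square$$

### B.3 Proof of Proposition 2.3

Couple the two runs with the same noise $sz_k$ in odd rounds, where the $z_k$ are standard Gaussian. Each update is unchanged when the gradients and $\varepsilon$ are divided by $s$. As $s\to\infty$, the rescaled gradients of both runs converge to $(z_1,0,z_3,0,\dots)$, and $\varepsilon/s\to0$.

At this limit all second-moment estimates are almost surely positive. For Ano this uses $\beta_2>1/2$: a contracting step leaves $v_k\ge(2\beta_2-1)v_{k-1}$. The updates of Adam and RMSprop are then continuous at the limit.

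The same holds for Ano. Almost surely $v_{k-1}\ne g_k^2$ in every round and $m_k\ne0$ in odd rounds. In even rounds the factor $|g_k|$ vanishes.

The two outputs therefore converge almost surely to one point, where the errors under $f_+$ and $f_-$ sum to $D$. Bounded convergence finishes the proof. □

## C Convex Proof

### C.1 Concentration for All Centers at Once

Write $N_I(r)$ and $B_I(r)$ for the sums of Definition 2.2 restricted to $I$. Throughout this appendix, $\ell=\log(5n^3/\delta)$.

**Lemma C.1** (Uniform deviation)**.** *With probability at least $1-4n^3e^{-\ell}$, the following hold for all intervals $I\subseteq\{1,\dots,n\}$, all $r\in\mathcal R$ and all $|b|\le1$:*
$$\Big|\sum_{k\in I}\big(\psi_r(g_k-b)-\mathbb E_k\psi_r(g_k-b)\big)\Big|\le\tau_{I,r}\le Cr\sqrt{\ell(B_I(r)+\ell)}.\tag{3}$$
*The same bound holds in operator norm with $\nabla\psi_r$ in place of $\psi_r$.*

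*Proof.* We factor the dependence on $b$ through a Hilbert space. Let $\mathrm{Exp}(a):=\bigoplus_{j\ge0}a^{\otimes j}/\sqrt{j!}$, so that $\langle\mathrm{Exp}(a),\mathrm{Exp}(a')\rangle=e^{\langle a,a'\rangle}$. Define
$$\Phi(g):=\sqrt\lambda\,e^{-\lambda|g|^2}\,(g,1)\otimes\mathrm{Exp}(\sqrt\lambda\,g),\qquad Z(b):=e^{-\lambda|b|^2}\,\mathrm{Exp}(2\sqrt\lambda\,b).$$
Let $P_b$ be the linear map $(y,u)\otimes U\mapsto(y-ub)\langle U,Z(b)\rangle$. Then
$$\psi_r(g-b)=\lambda^{-1/2}P_b\Phi(g),\qquad|\Phi(g)|^2=\lambda(1+|g|^2)e^{-\lambda|g|^2}\le w_r(g)\le1 .$$
The inequality uses $(1/32+u)e^{-u/2}\le1$ for $u\ge0$.

For a unit vector $v$,
$$|Z(b)|^2=e^{2\lambda|b|^2},\qquad|\partial_vZ(b)|^2=(4\lambda+4\lambda^2\langle b,v\rangle^2)\,e^{2\lambda|b|^2}.$$
Since $\lambda\le1/32$ and $|b|\le1$, both $\|P_b\|\le\sqrt2|Z|$ and $\|\partial_vP_b\|\le|Z|+\sqrt2|\partial_vZ|$ are at most $7/4$.

Fix $r$, and let $W_I:=\sum_{k\in I}\mathbb E_kw_r(g_k)$. On $[0,1]$ we have $e^{-u}\le1-u/2$ and $e^u\le1+2u$. The corresponding exponential supermartingales show that, except with probability $2n^2e^{-\ell}$, every interval satisfies
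$$W_I\le2V_{I,r}+2\ell,\qquad V_{I,r}\le2W_I+\ell .$$

Next fix a starting round and an integer $\nu\in\{1,\dots,n\}$. Stop the martingale with increments $\Phi(g_k)-\mathbb E_k\Phi(g_k)$ just before the running sum of $\mathbb E_kw_r(g_k)$ exceeds $\nu$. Apply Pinelis's inequality with $a=2$, take a union bound over both choices, and use $\nu=\lceil W_I\rceil$. Except with a further probability $2n^2e^{-\ell}$, every interval satisfies
$$\Big|\sum_{k\in I}(\Phi(g_k)-\mathbb E_k\Phi(g_k))\Big|\le\sqrt{2(W_I+1)\ell}+\tfrac43\ell\le4\sqrt{\ell(V_{I,r}+\ell)} .$$

Apply $\lambda^{-1/2}P_b$ or $\lambda^{-1/2}\partial_vP_b$. Since $\frac74\cdot4\sqrt{32}<40$, this gives both deviation bounds. Lemma 3.1(c) gives $W_I\le CB_I(r)$, hence the second inequality in (3). A union bound over the $R\le n$ widths completes the proof. □

### C.2 Accuracy and Duration of a Call

**Lemma C.2** (Locate)**.** *On the event of Lemma C.1, every completed call $\mathrm{Locate}(y,\epsilon)$ with $\epsilon\le1$ returns a point within $\epsilon$ of $h(y)$. Every call, completed or not, with set of rounds $I$ satisfies*
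$$N_I(r)\le\frac{Cr}\epsilon\sqrt{\ell(B_I(r)+\ell)}\qquad\text{for all }r\in\mathcal R.\tag{4}$$

*Proof.* Write $h=h(y)$. Lemma 3.1(a) and (3) give $h\in K_I$, which proves the accuracy claim.

For any $b\in K_I$ we have $|h-b|\le2\le2r$. Parts (a) and (b) of Lemma 3.1, followed by (3), give
$$\tfrac12N_I(r)|h-b|^2\le\Big\langle h-b,\sum_{k\in I}\mathbb E_k\psi_r(g_k-b)\Big\rangle\le2\tau_{I,r}|h-b| .$$
Thus $N_I(r)\operatorname{diam}K_I\le8\tau_{I,r}$. The same holds for each initial segment of $I$.

The call had not stopped before its last round, that round adds at most one to $N_I(r)$, and $\tau_{I,r}$ is increasing in $I$. Hence $N_I(r)\le1+8\tau_{I,r}/\epsilon$. Now apply the second inequality in (3). □

Give a call of accuracy $\epsilon$ the *cost* $\epsilon^{-2}$. Let $Q$ be the total cost of all calls started within the $n$ rounds. Summing (4) and applying Cauchy–Schwarz gives
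$$N(r)\le Cr\big(\sqrt{\ell QB(r)}+\ell Q\big).$$
Therefore
$$Q\ge\frac c\ell\min\Big\{\frac{N(r)^2}{r^2B(r)},\ \frac{N(r)}r\Big\}=\frac c\ell\,\frac{N(r)^2}{r^2B(r)},$$
because $N(r)\le B(r)$ and $r\ge1$. If $\mathcal I\ge1$, the choice $r=\bar r$ from (2) gives
$$Q\ge c\,\mathcal I/\ell.\tag{5}$$
This step uses nothing about the order of the levels.

### C.3 Proof of Theorem 4.1

Every step uses at least one query. So the first uncompleted epoch $J^*$ satisfies $J^*\le\log_2(n+2)\le\min\{n,\ell\}$. We define two events for each epoch $J\le\log_2(n+2)$, with $T=2^J$.

**Cost of an epoch.** Regard all coins as drawn in advance and revealed only when tossed. The planned costs $Q_i:=\sum_{j\le j_i}2^j$ are i.i.d., with $Q_i\le2T$ and $\mathbb EQ_i=2J$. Put $Q^{(J)}:=\sum_{i\le T}Q_i$. The inequality $e^u\le1+2u$ on $[0,1]$ gives $\mathbb E\exp(Q^{(J)}/(2T))\le e^{2J}$. Hence, except with probability $e^{-\ell}$,
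$$Q^{(J)}\le2T(2J+\ell)\le6\ell T.\tag{6}$$

**Debiasing.** Let $x^*$ minimize $f$. In step $i$, write $e_{i,j}:=b_j-h(y_i)$. Let $\zeta_{i,j}=1$ if the coin after call $j$ ends the loop, and $\zeta_{i,j}=-1$ otherwise. Summation by parts gives
$$\hat g_i-h(y_i)=\sum_{j\le j_i,\ j<J}\zeta_{i,j}\,2^{j-1}e_{i,j}\ +\ \mathbf 1\{j_i=J\}\,2^{J-1}e_{i,J}.$$

For $j<J$, set $a_{i,j}:=2^{j-1}\langle e_{i,j},x^*-y_i\rangle$ if call $(i,j)$ is completed, and $a_{i,j}:=0$ otherwise. Each $a_{i,j}$ is determined before its coin is revealed, whatever the environment does. So for any fixed $\kappa>0$,
$$\mathbb E\exp\Big(\kappa\sum\zeta_{i,j}a_{i,j}-\frac{\kappa^2}2\sum a_{i,j}^2\Big)\le1 .$$
Take $\kappa=1/(D\sqrt T)$. Except with probability $e^{-\ell}$,
$$\sum\zeta_{i,j}a_{i,j}\le D\ell\sqrt T+\frac1{2D\sqrt T}\sum a_{i,j}^2 .$$

These events and that of Lemma C.1 all hold with probability at least $1-(4n^3+2n)e^{-\ell}\ge1-\delta$. We work on their intersection.

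**Error of a completed epoch.** Lemma C.2 gives $|e_{i,j}|\le2^{-j/2}$, and this also holds for $j=0$. Three bounds follow:
$$\sum a_{i,j}^2\le\frac{D^2Q^{(J)}}4,\qquad \sum_i\mathbf 1\{j_i=J\}\,2^{J-1}|e_{i,J}|\le\frac{Q^{(J)}}{2\sqrt T},\qquad\sum_i|\hat g_i|^2\le25\,Q^{(J)} .$$
The last uses $|\hat g_i|\le\frac{1+\sqrt2}2\sum_{j\le j_i}2^{j/2}\le5\cdot2^{j_i/2}$.

The usual inequality for projected gradient steps gives
$$\sum_i\langle\hat g_i,y_i-x^*\rangle\le\frac{D\sqrt T}2+\frac D{2\sqrt T}\sum_i|\hat g_i|^2 .$$
Adding $\sum_i\langle\hat g_i-h(y_i),x^*-y_i\rangle$ and using (6),
$$\sum_i\langle h(y_i),y_i-x^*\rangle\le CD\Big(\ell\sqrt T+\frac{Q^{(J)}}{\sqrt T}\Big)\le CD\ell\sqrt T .$$
By convexity, the average of the epoch has error at most $CD\ell/\sqrt T$.

**Enough epochs are completed.** The error never exceeds $D$, so we may assume $\mathcal I\ge1$. By (5) and (6),
$$c\,\mathcal I/\ell\le Q\le12\ell\,2^{J^*}.$$
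Thus $T:=2^{J^*-1}\ge c\,\mathcal I/\ell^2$. The output has error at most $CD\ell/\sqrt T$, which also covers $J^*=1$. This is at most $CD\ell^2/\sqrt{\mathcal I}$. □

### C.4 Proof of Proposition 4.2

It suffices to reprove Lemma C.2 for the new rule. Fix $r$ and write $\tau=\tau_{I,r}$. Let $\Sigma_k$ be the covariance of $\xi_k$, let $S_k:=(\mathrm{Id}+2\lambda\Sigma_k)^{-1}$, and let $e:=h-b$. A Gaussian integral gives
$$\mathbb E_k\nabla\psi_r(g_k-b)=\sqrt{\det S_k}\ \exp(-\lambda e^\top S_ke)\,\big(S_k-2\lambda S_kee^\top S_k\big).$$
For $|b|\le1$ we have $\lambda|e|^2\le1/8$ and $S_kee^\top S_k\preceq|e|^2S_k$. So the sum of these matrices over $I$ lies between $\Gamma/2$ and $\Gamma$, where $\Gamma:=\sum_{k\in I}\sqrt{\det S_k}\,S_k$.

If $s_k\le r$, then $\sqrt{\det S_k}\,S_k\succeq e^{-3\lambda r^2}\mathrm{Id}$. Hence $\lambda_{\min}(\Gamma)\ge N_I(r)/2$. Put $H(b):=\sum_{k\in I}\nabla\psi_r(g_k-b)$. Lemma C.1 gives
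$$\Gamma/2-\tau\,\mathrm{Id}\preceq H(b)\preceq\Gamma+\tau\,\mathrm{Id}.$$

While the test fails, $N_I(r)/4-\tau<5\tau/\epsilon$. This yields (4) as before.

When the test succeeds, $\lambda_{\min}(\Gamma)\ge5\tau/\epsilon-\tau$, so $H(b)\succeq(\tau/\epsilon)\,\mathrm{Id}$ on the whole unit ball. The function being minimized has Hessian $H(b)$. Its gradient at $h$ is $-\sum_{k\in I}\psi_r(\xi_k)$, which has norm at most $\tau$. Strong convexity places its minimizer within $\epsilon$ of $h$. □

## D Lower Bounds

Let $\mathsf H^2(p,q):=\int(\sqrt p-\sqrt q)^2$. For a smooth location family with Fisher information $F$, Cauchy–Schwarz gives
$$\mathrm{TV}(p_\theta,p_{\theta'})^2\le\mathsf H^2(p_\theta,p_{\theta'})\le F(\theta-\theta')^2/4.\tag{7}$$

### D.1 Fisher Information Is Bounded by Usable Information

**Lemma D.1.** *Let $X_k=\theta+s_kz_k$, where the $z_k$ are independent standard Gaussians, independent of the levels. Suppose the levels lie in $[1,\infty)$ and are either i.i.d. or a uniformly random ordering of a fixed profile. The Fisher information $F$ of $X=(X_1,\dots,X_n)$ about $\theta$ satisfies*
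$$\sqrt F\le17(\log_2n+2)\sqrt{\mathcal I}+n^{-1/2}.$$

*Proof.* Take $\theta=0$. The score is $\sum_kX_k\,\mathbb E[s_k^{-2}\mid X]$. The posterior of the levels depends only on $|X_1|,\dots,|X_n|$. Given these magnitudes, the signs are independent and uniform, so cross terms vanish. Thus $F=F_{[1,\infty)}$, where
$$F_\Lambda:=\sum_k\mathbb E\Big[X_k^2\ \mathbb E[s_k^{-2}\mathbf 1\{s_k\in\Lambda\}\mid X]^2\Big].$$

Split the levels into the classes $\Lambda_r=(r/2,r]$ for $r=1,2,4,\dots,2^{\lceil\log_2n\rceil}$, and a remainder contained in $(n,\infty)$. By Minkowski's inequality, $\sqrt F$ is at most the sum of $\sqrt{F_\Lambda}$ over these pieces. By Jensen's inequality, the remainder has $F_\Lambda\le1/n$. It remains to show $F_{\Lambda_r}\le272\,\mathcal I$.

Fix $r$, write $N=N(r)$ and $B=B(r)$, and assume $N>0$. Let $q_k:=\mathbb P(s_k\in\Lambda_r\mid X)$. Bounding one of the two conditional expectations by $4q_k/r^2$ gives
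$$F_{\Lambda_r}\le\frac4{r^2}\sum_k\mathbb E\big[z_k^2\,\mathbf 1\{s_k\in\Lambda_r\}\,q_k\big].\tag{8}$$
We show that the sum is at most $68N^2/B$. If $B<8N$, this follows from $q_k\le1$. Assume $B\ge8N$.

*I.i.d. levels.* Let $\varphi_s$ be the density of $\mathcal N(0,s^2)$. We have $\varphi_s\le2\varphi_r$ for $s\in\Lambda_r$, and $\varphi_s\ge(r/s)\varphi_r$ for $s>r$. Hence $q_k\le2N/(B-N)\le3N/B$, which suffices.

*Random order.* Treat the $n$ levels as distinct labels, and let $U:=\#\{j:|X_j|\le r\}$. Fix a position $k$ and a label with level $s\in\Lambda_r$. Consider any assignment that places this label at $k$. At least $U-N$ positions $j$ have $|X_j|\le r$ and carry a level $s'>r$. Swapping the labels at $k$ and $j$ multiplies the likelihood by
$$\exp\Big(-\tfrac12(X_j^2-X_k^2)(s^{-2}-s'^{-2})\Big)\ge e^{-2}.$$
The swapped assignment determines both $j$ and the original assignment. So, when $U>N$, this label is at $k$ with posterior probability at most $e^2/(U-N)$. Summing over labels gives $q_k\le e^2N/(U-N)$.

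Now attach the Gaussian variables to labels instead of positions. Let $U'\le U$ count the labels with level above $r$ whose observation lies in $[-r,r]$. It is a sum of independent indicators and is independent of the variables attached to labels in $\Lambda_r$. Since $\mathbb P(|z|\le t)\ge2t/3$ for $t\le1$,
$$\mathbb EU'\ge\tfrac23(B-N)\ge B/2 .$$
Chebyshev's inequality gives $\mathbb P(U'\le B/4)\le8/B\le8N/B$. On the complement, $U-N\ge B/8$ and so $q_k\le8e^2N/B$. The sum in (8) is therefore at most $(8+8e^2)N^2/B\le68N^2/B$. □

### D.2 Proof of Theorem 2.4

Let $\theta:=\min\{1,1/(2\sqrt F)\}$ and $f_\pm(x):=\pm\theta x$. The observations do not depend on the queries. By (7), their laws under the two functions are within total variation $1/2$. Hence
$$\mathbb P_+(\hat x\ge0)+\mathbb P_-(\hat x<0)\ge1/2 .$$
On either event the error is at least $\theta D/2$. Lemma D.1 gives $\theta\ge c\min\{1,1/(\sqrt{\mathcal I}\log(2n))\}$. □

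### D.3 Proof of Theorem 2.6

The hypothesis implies $\mathcal I\ge1$. By Lemma D.1, the Fisher information of one observation is at most $F_1:=C_0\,\mathcal I\log^2(2n)/n$, for an absolute constant $C_0\ge1$. Set
$$\theta^4:=\frac{L\Delta}{16nF_1},\qquad t_0:=\Big\lfloor\frac1{4F_1\theta^2}\Big\rfloor+1 .$$
The range of $L\Delta$ gives $\theta\le1$ and $\theta^2\le L\Delta/4$.

Divide time into blocks of $t_0$ rounds. On each block, independently and uniformly, use one of
$$\phi_0(x)=\frac{\theta^2}L\cos\frac{Lx}\theta,\qquad\phi_1(x)=\frac{\theta^2}L\sin\frac{Lx}\theta .$$
Both are $L$-smooth with gradients bounded by $\theta$, and $|\phi_0'|+|\phi_1'|\ge\theta$ everywhere. There are at most $4nF_1\theta^2+1$ blocks. The initial gap and each switch use at most $2\theta^2/L$ of the budget, so the total is at most $\Delta/2+\Delta/2$.

Fix a round $k$. Condition on everything before its block and on the optimizer's random seed. The point $x_k$ then depends on at most $t_0-1$ observations from the block. At any query point, (7) bounds the squared Hellinger distance between the two observation laws by $F_1\theta^2$.

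Integrating out the observations from last to first shows that the affinity $1-\mathsf H^2/2$ of the two transcripts is at least $(1-F_1\theta^2/2)^{t_0-1}$. Hence $\mathsf H^2\le(t_0-1)F_1\theta^2\le1/4$, and the total variation is at most $1/2$. Therefore
$$\mathbb E|f_k'(x_k)|\ge\tfrac12\,\theta\,(1-\mathrm{TV})\ge\theta/4 .$$
Average over $k$, and fix a choice of blocks that attains the average. □

### D.4 Proof of Corollary 4.3

Write $M=M_{-3/2}\ge1$. The power mean inequality gives $B(r)\le r\sum_ks_k^{-1}\le rn/M$. Definition 2.2 then gives $N(r)\le r^{3/2}\sqrt{\mathcal In/M}$. Splitting the following integral at $2M$,
$$nM^{-3/2}=\frac32\int_1^\infty N(r)\,r^{-5/2}\,dr\le\frac32\sqrt{\mathcal In/M}\,\log(2M)+n(2M)^{-3/2}.$$
Rearranging,
$$\mathcal I^{-1/2}\le3M\log(2M)/\sqrt n .$$
If $M\le\sqrt n$, Theorem 4.1 gives the first claim. Otherwise it follows from the trivial bound $D$. With $m$ calm rounds, $M\le(n/m)^{2/3}$.

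For the converse, give the other $n-m$ rounds the level $s=(n/m)^{2/3}$. Since $m+(n-m)/s\ge n/s$, formula (1) gives $\mathcal I=m^{4/3}n^{-1/3}$. This value is also correct for $m=n$. Now apply Theorem 2.4.

Finally, take $m=\lceil n^{1/4}\rceil$. The lower bound is $cD/\log(2n)$. For $p<-3/2$, however,
$$M_p/\sqrt n\le n^{3/(4|p|)-1/2},$$
which is polynomially small. □
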